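# Sharp Bit Complexity of Oblivious Binary Embedding in High Dimension: Circulant Projection Can Beat Unstructured Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary embedding assigns $k$-bit codes to $n$ unit vectors in $\mathbb R^d$ so that normalized Hamming distances match normalized angles within $\epsilon$. It is usually called optimal if, like unstructured Gaussian projection, it uses $O(\kappa)$ bits, where $\kappa=\epsilon^{-2}\ln n$. We determine the optimum itself. Suppose that $\epsilon\to0$, that $n$ is superpolynomial in $1/\epsilon$, and that $\kappa=O(d)$. Over all data-oblivious maps, including arbitrary nonlinear ones, the best worst-case success probability jumps from $o(1)$ to $1-o(1)$ at

$$k_1=\kappa\,\max\Big\{\frac{1}{1+4\kappa/(\pi^2d)},\ 1-\frac4{\pi^2}\Big\}.$$

Unstructured projection has threshold $\kappa$, so it is suboptimal for codes of length proportional to $d$. We then study circulant binary embedding (CBE), for $\ln n=o(d^{1/6})$ and data of infinity norm $o(\ln^{-2}(nd))$. Standard CBE has the same threshold as unstructured projection for all code lengths up to $d$. Flattening the spectrum of its generating vector brings the threshold within any fixed factor $1+\eta$ of $k_1$. This saves up to 40% of the bits and keeps the running time at $O(d\log d)$.

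**Table 1:** Bit complexities, where $\rho$ is the largest infinity norm of a data point and $\eta>0$ is any constant.

| Methods | Bit Complexity | Conditions |
|---|---|---|
| Any oblivious map (Yi, Caramanis, and Price 2015) | $\Omega(\kappa)$ | high dimension |
| CBE (Kim, Kim, and Choi 2018) | $O(\kappa)$ | $\rho k=O(\epsilon)$, among others |
| Best oblivious map (this paper) | $(1\pm\eta)k_1$ | Condition 1 |
| Unstructured projection (this paper) | $(1\pm\eta)\kappa$ | Condition 1 |
| Standard CBE (this paper) | $(1\pm\eta)\kappa$ | Conditions 1 and 2, $k\le d$ |
| CBE with flattened spectrum (this paper) | $(1\pm\eta)k_1$ | Conditions 1 and 2 |

## Introduction

Binary embedding (BE) replaces high-dimensional vectors by short strings that can be compared with bit operations. The classical construction takes the signs of a Gaussian projection (Charikar 2002). For codes of length about $d$, it needs quadratic time and space.

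Circulant binary embedding (Yu et al. 2014) reduces these costs to $O(d\log d)$ and $O(d)$. For data with small infinity norm, its bit complexity was bounded by $O(\epsilon^{-2}\log^2n)$ in (Yu et al. 2015), by $O(\epsilon^{-3}\log n)$ in (Oymak 2016), and by $O(\epsilon^{-2}\log n)$ in (Kim, Kim, and Choi 2018). Variance bounds were given in (Dirksen and Stollenwerk 2018). Order-optimal bounds for much larger data sets, using two circulant matrices and random thresholds, appear in (Dirksen, Mendelson, and Stollenwerk 2022).

These works use unstructured projection as the benchmark, on the strength of the $\Omega(\epsilon^{-2}\log n)$ lower bound of (Yi, Caramanis, and Price 2015). An order of magnitude cannot say whether one such embedding is better than another. Kim, Kim, and Choi found experimentally that CBE and BE perform almost identically even at $k=d$, whereas their analysis requires $k=O(\epsilon\sqrt d)$. We ask whether the two really need the same number of bits, and whether any embedding needs fewer. Under the conditions in Table 1, we prove the following.

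- **A sharp threshold over all oblivious maps.** Below $(1-\eta)k_1$ bits, every map fails on some data set with probability tending to one. Nothing is assumed about the form or the cost of the map.
- **Equal thresholds for CBE and BE.** The circulant structure costs nothing to leading order, up to $k=d$.
- **An asymptotically optimal circulant embedding.** Changing only the law of the generating vector gives $(1+\eta)k_1$ bits. For long codes, this is fewer than unstructured projection needs.

The closest sharp thresholds we know concern restricted classes of maps: linear Johnson–Lindenstrauss maps (Burr, Gao, and Knoll 2018), and the unstructured one-bit map (Bah, Kagy, and Smith 2019). It is known that orthogonal rows reduce the variance of Hamming distances (Ji et al. 2012; Choromanski, Rowland, and Weller 2017). Convolutions with a flat random spectrum were used for compressed sensing in (Romberg 2009).

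## Background

In this section, we define the embeddings and list the standard inequalities used later.

### Binary Embedding: Unstructured Projection

Write $\theta_{x,y}$ for the angle between $x$ and $y$, and $d_H$ for the normalized Hamming distance.

**Definition 1.** *A map $h:\mathcal S^{d-1}\to\{\pm1\}^k$* succeeds *on $\mathcal D\subset\mathcal S^{d-1}$ if*
$$|d_H(h(x),h(y))-\theta_{x,y}/\pi|\le\epsilon\quad\text{for all }x,y\in\mathcal D.$$
*An* oblivious embedding *is a jointly measurable random map whose law does not depend on $\mathcal D$.*

Unstructured BE is $h(x)=\operatorname{sgn}(Gx)$, where $G$ has independent standard Gaussian entries. Hoeffding's inequality and a union bound give the usual guarantee.

**Theorem 1** (folklore). *If $k\ge(1+\eta)\epsilon^{-2}\ln n$, unstructured BE succeeds on any $n$ points with probability at least $1-n^{-2\eta}$.*

The *orthogonal embedding* takes the signs of the first $k$ coordinates of $Ox$, where $O$ is a Haar orthogonal matrix. For this embedding and for CBE, if $k>d$ we first pad $x$ with zeros to dimension $k$.

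### Circulant Binary Embedding: Structured Projection

Index coordinates by $\mathbb Z_d$ and put $e(t)=e^{2\pi it/d}$. Write a real vector as $g_a=d^{-1/2}\sum_\omega\hat g_\omega e(a\omega)$, where $\hat g_{-\omega}=\overline{\hat g_\omega}$.

**Definition 2.** *Let $\alpha\in[0,1)$. Independently for each pair $\{\omega,-\omega\}$ with $\omega\ne-\omega$, set*
$$\hat g_\omega=\sqrt\alpha\,e^{i\vartheta_\omega}+\sqrt{1-\alpha}\,\xi_\omega,$$
*where $\vartheta_\omega$ is a uniform angle and $\xi_\omega$ is an independent standard complex Gaussian, $\mathbb E|\xi_\omega|^2=1$. When $\omega=-\omega$, let $\hat g_\omega$ be an independent real standard Gaussian. Independently of $g$, draw Rademacher signs $\sigma_a$ and a uniform $k$-subset $S\subset\mathbb Z_d$. The embedding $\mathrm{CBE}_\alpha$ is*
$$h(x)=\Big(\operatorname{sgn}\sum_a g_{a+l}\,\sigma_ax_a\Big)_{l\in S}.$$

Standard CBE is $\mathrm{CBE}_0$. Every $\mathrm{CBE}_\alpha$ is evaluated by the same FFT computation.

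### Standard Inequalities

The first three can be found in (Ledoux 2001).

- **(I1)** Let a probability measure have density $e^{-V}$, with $V(x)-|x|^2/4$ convex. It satisfies the Poincaré inequality $\operatorname{Var}f\le2\,\mathbb E|\nabla f|^2$. For 1-Lipschitz $f$, it satisfies $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/4}$.
- **(I2)** A law with relative entropy $R$ to the standard Gaussian can be coupled to it with mean squared distance at most $2R$.
- **(I3)** A convex 1-Lipschitz function of Rademacher signs deviates from its median by more than $t$ with probability at most $4e^{-t^2/16}$.
- **(I4)** (Chen, Dafnis, and Paouris 2015) Let $V_1,\dots,V_d$ be jointly Gaussian centered vectors whose joint covariance is at most $b$ times its block diagonal. Then $\mathbb E\prod_l\varphi_l(V_l)\le\prod_l(\mathbb E\varphi_l(V_l)^b)^{1/b}$ for $\varphi_l\ge0$.
- **(I5)** (Serfling 1974) If $X$ is the sum of $k$ numbers sampled without replacement from $d$ numbers in $[0,1]$, then $\ln\mathbb Ee^{t(X-\mathbb EX)}\le\frac{t^2k}8(1-\frac{k-1}d)$.

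## Motivation

Fix a pair at angle $\theta$ and put $p=\theta/\pi$. Choose coordinates in its plane so that $x,y=(\cos\frac\theta2,\pm\sin\frac\theta2)$. For $w\in\mathbb R^2$, let $f(w)\in\{0,1\}$ indicate that $\langle w,x\rangle$ and $\langle w,y\rangle$ have opposite signs. This function is scale invariant and even in each coordinate. Integration in polar coordinates gives its Hermite decomposition

$$f=p+q+f_4,\qquad q(w)=\frac{\sin\theta}{2\pi}(w_2^2-w_1^2),\qquad\mathbb Eq^2=\frac{\sin^2\theta}{\pi^2},\tag{1}$$

where $f_4$ has only terms of degree at least four. The sum of $q$ over the rows of an orthogonal matrix is zero, so dependence between rows can remove this part of the variance. What remains is largest at right angles: for $0\le t\le1$,

$$p(1-p)-t\,\frac{\sin^2\theta}{\pi^2}\le\frac14-\frac t{\pi^2},\tag{2}$$

because $|\cos\theta|\le|\theta-\pi/2|$. Two difficulties stand between this calculation and a threshold.

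- **Tails of dependent bits.** The variance must still govern deviations of probability $n^{-2}$, although the bits of CBE are dependent and discontinuous.
- **Arbitrary maps.** A lower bound on moments does not suffice, since a nonlinear map might place its errors on pairs too rare to occur in the data. We must find bad pairs that are both frequent and spread over many points.

## Main Results for Sharp Bit Complexity

All limits are taken along a sequence of parameters. Put $L=\ln n$, $\kappa=L/\epsilon^2$, $c=2/\pi$, and
$$v_\alpha(k)=1-\alpha^2c^2\min\{k/d,1\},\qquad0\le\alpha\le1.$$
The solution of $k=\kappa v_\alpha(k)$ is
$$k_\alpha=\kappa\max\Big\{\frac1{1+\alpha^2c^2\kappa/d},\ 1-\alpha^2c^2\Big\}.$$
Since $v_\alpha$ is nonincreasing, $k\le(1-\eta)k_\alpha$ implies $k\le(1-\eta)\kappa v_\alpha(k)$. Likewise, $k\ge(1+\eta)k_\alpha$ implies $k\ge(1+\eta)\kappa v_\alpha(k)$.

**Condition 1.** *$\epsilon\to0$, $\ \ln n/\ln(1/\epsilon)\to\infty$, and $\kappa\le C_0d$ for a constant $C_0$.*

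**Condition 2.** *$\ln n=o(d^{1/6})$, and $\rho=\max_{x\in\mathcal D}\|x\|_\infty$ satisfies $\rho\ln^2(nd)\to0$.*

**Theorem 2.** *Assume Condition 1 and fix $\eta\in(0,1)$.*

*(a) If $k\le(1-\eta)k_1$, then for every oblivious embedding with $k$ bits there is a set of at most $n$ points, with $\rho\le2\sqrt{\ln(nd)/d}$, on which it succeeds with probability $o(1)$.*

*(b) If $(1+\eta)k_1\le k\le3\kappa$, the orthogonal embedding succeeds on any $n$ points with probability $1-O(n^{-\eta})$.*

**Theorem 3.** *Assume Condition 1 and fix $\alpha\in[0,1)$ and $\eta\in(0,1)$.*

*(a) If Condition 2 holds for an $n$-point set $\mathcal D$ and $(1+\eta)k_\alpha\le k\le3\kappa$, then $\mathrm{CBE}_\alpha$ succeeds on $\mathcal D$ with probability $1-O(n^{-\eta})$.*

*(b) If $k\le\min\{d,(1-\eta)k_\alpha\}$, there is a set as in Theorem 2(a) on which $\mathrm{CBE}_\alpha$ succeeds with probability $o(1)$. The same holds for unstructured BE whenever $k\le(1-\eta)\kappa$.*

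**Corollary 1.** *Assume Condition 1 and $\ln n=o(d^{1/6})$, and fix $\eta\in(0,1)$. There is an oblivious embedding with $\lceil(1+\eta)k_1\rceil$ bits, time $O(d\log d)$ and space $O(d)$ that succeeds on any $n$ points with probability $1-o(1)$.*

*Proof.* Apply independent random signs and then the orthogonal Hartley transform. By Hoeffding's inequality, the transformed data have $\rho=O(\sqrt{\ln(nd)/d})$ with probability $1-o(1)$, so Condition 2 holds. As $\alpha\to1$, the ratio $k_\alpha/k_1$ tends to one uniformly. Apply Theorem 3(a) with $\alpha$ close to one. □

### Discussion on Conditions 1 and 2

The requirement $\kappa=O(d)$ covers the code lengths for which CBE was designed. When $\kappa=o(d)$, we have $k_1\sim\kappa$, and no oblivious map improves on Gaussian projection to leading order. When $k_1\ge d$, we have $k_1=(1-4/\pi^2)\kappa\approx0.595\,\kappa$.

The bound on $\rho$ in Condition 2 involves neither $k$ nor $\epsilon$. If $\ln n=o(d^{1/6})$, the hard sets of Theorem 2(a) satisfy it, so the upper and lower bounds concern the same class of data.

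The hard sets are drawn from one explicit distribution, and the proof shows that every fixed map fails on it. The lower bound therefore also applies to maps learned from an independent training sample.

### Proof of Main Theorem 2

For part (a), we first show that the bits of a successful map are close to half-spaces. We then build a coupling of two Gaussian vectors under which the map errs, and whose density is small enough for such pairs to occur among $n$ independent points.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Norms and inner products of functions are taken in $L^2(\gamma)$ or $L^2(\gamma\otimes\gamma)$. A kernel is also viewed as an operator on $L^2(\gamma)$.

Let $h=(f_1,\dots,f_k)$ be deterministic, and extend it by $h(x)=h(x/|x|)$. Put $s_a(x)=\operatorname{sgn}\langle a,x\rangle$ and
$$K(x,y)=1-\frac{2\theta_{x,y}}\pi=\mathbb E_a\,s_a(x)s_a(y),\qquad F=\sum_{l=1}^kf_l\otimes f_l-kK,$$
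where $a$ is uniform on the sphere. A pair violates Definition 1 exactly when $|F|>2\epsilon k$. We call such a pair *bad*.

Let $m=\lfloor n/4\rfloor$. The *hard set* consists of independent Gaussian vectors $x_1,\dots,x_m,y_1,\dots,y_m$ and $m$ further independent pairs of Gaussian vectors with correlation $\sqrt\epsilon$. All are normalized to unit length.

**Lemma 1.** *Under Condition 1, if $h$ succeeds on the hard set with probability bounded away from zero, there are unit vectors $a_l$ with $\sum_l\|f_l-s_{a_l}\|=o(k)$.*

*Proof.* The hard set contains $m$ independent pairs of correlation $0$ and $m$ of correlation $r=\sqrt\epsilon$. A pair of either kind is therefore bad with probability $O(1/m)=o(\epsilon)$, so $|\mathbb EF|\le3\epsilon k$ for both kinds.

Let $W_j$ be the degree-$j$ Hermite weight of $f_l$, averaged over $l$. At correlation $r$, the mean of $K$ is $c\arcsin r$. Hence
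$$W_0\le3\epsilon,\qquad W_0+rW_1+r^2\ge cr-3\epsilon,$$
and so $W_1\ge c-7\sqrt\epsilon$.

We finish with the usual degree-one argument (see Matulef et al. 2010). Write $\mathbb E[f_l(x)x]=t_la_l$ with $t_l\ge0$ and $|a_l|=1$. Then
$$\delta_l:=\mathbb E\big[|f_l-s_{a_l}|\,|\langle a_l,x\rangle|\big]=\sqrt c-t_l\le(c-t_l^2)/\sqrt c.$$
The average of $t_l^2$ is $W_1$, so the average of $\delta_l$ tends to zero. Splitting at $|\langle a_l,x\rangle|=\sqrt{\delta_l}$ gives $\gamma(f_l\ne s_{a_l})\le2\sqrt{\delta_l}$, and Jensen's inequality concludes. □

**Definition 3.** *A kernel $T=\sum_jJ_j\,\phi_j\otimes\phi_j$, with finitely many terms, is* $M$-regular *if $\phi_j(x)=\psi_j(\langle b_j,x\rangle)$ for smooth odd profiles $\psi_j$, and*
$$|\psi_j|,|\psi_j'|,|\psi_j''|,|J_j|\le M,\qquad\Big\|\sum_jb_jb_j^\top\Big\|\le M,\qquad\sum_j|J_j|\le Mk.$$

For such a kernel, $\phi=(\phi_j)_j$ is centered and $O_M(1)$-Lipschitz. By (I1), its covariance has norm $O_M(1)$. Thus $T$ has operator norm $O_M(1)$ and trace norm $O_M(k)$, and $\|T\|^2=O_M(k)$.

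The next lemma finds a regular kernel that correlates with the error of any family of half-spaces.

**Lemma 2.** *Given $\eta,C_0,\Lambda_0>0$, there is $M$ such that the following holds for all large $k\le C_0d$. Let $a_1,\dots,a_k$ be unit vectors, $\Sigma=\sum_la_la_l^\top$, and $\Phi=\sum_ls_{a_l}\otimes s_{a_l}$. Let $Q$ be a symmetric matrix with $\|Q\|\le\Lambda_0$. Then some $M$-regular $T$ satisfies*
$$2\langle\Phi-kK,T\rangle-\|T\|^2\ge\min\Big\{k,\ (1-c^2)k+c^2\Big(2\operatorname{tr}Q\Sigma-\operatorname{tr}Q^2-\frac{k^2}d\Big)\Big\}-\eta k.$$

*Proof.* For a subspace $\mathcal V$ with orthogonal projection $P$, let $\Pi_{\mathcal V}(x,y)=\langle Px,y\rangle$, and let $\Pi=\Pi_{\mathbb R^d}$. Then
$$\|\Pi_{\mathcal V}\|^2=\dim\mathcal V,\qquad\langle s_a\otimes s_a,\Pi_{\mathcal V}\rangle=c|Pa|^2,\qquad\langle K,\Pi_{\mathcal V}\rangle=\frac{c\dim\mathcal V}d.$$
We first allow $T$ to contain such a term, although its profile $\psi(t)=t$ is unbounded.

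Choose a small $\beta>0$ and then a large $\Lambda$. Let $\mathcal V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\Lambda$. Then $\dim\mathcal V\le k/\Lambda$.

*Case 1: $\sum_l|Pa_l|^2\ge\beta^2k$.* Take $T=t\Pi_{\mathcal V}$ with $t=1/(c\beta^2)$. The left side of the claim is at least $2k-(2tcC_0+t^2)k/\Lambda$. This exceeds $k$ for large $\Lambda$.

*Case 2: $\sum_l|Pa_l|^2<\beta^2k$.* The set $I=\{l:|Pa_l|^2\le\beta\}$ has at least $(1-\beta)k$ elements. For $l\in I$, write $a_l-Pa_l=r_lb_l$, where $|b_l|=1$ and $r_l\ge r:=\sqrt{1-\beta}$. The matrix $\Sigma'=\sum_Ib_lb_l^\top$ has norm at most $2\Lambda$, and $r^2\Sigma'-\Sigma$ has trace norm $O(\sqrt\beta\,k)$.

With $\xi$ a standard Gaussian, define
$$\psi(t)=\mathbb E\operatorname{sgn}(rt+\sqrt\beta\,\xi),\quad\phi_l=\psi(\langle b_l,\cdot\rangle),\quad\Phi'=\sum_I\phi_l\otimes\phi_l,\quad T=\Phi'-\frac{ck}d\Pi.$$
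For $l,j\in I$, the arcsine formula gives
$$\langle s_{a_l},\phi_j\rangle=c\arcsin(rr_l\langle b_l,b_j\rangle),\qquad\langle\phi_l,\phi_j\rangle=c\arcsin(r^2\langle b_l,b_j\rangle).$$
Since $r_l\ge r$, it follows that $\langle\Phi,\Phi'\rangle\ge\|\Phi'\|^2$.

The second and fourth moments of a coordinate on the sphere give $\|K\|^2=c^2/d+O(d^{-2})$. Hence $\|kK-\frac{ck}d\Pi\|=O(1)$. Also $\|T\|=O(\sqrt k)$ and $\langle\Phi,\Pi\rangle=ck$. Expanding, we obtain
$$
\begin{aligned}
2\langle\Phi-kK,T\rangle-\|T\|^2&=2\langle\Phi,\Phi'\rangle-\|\Phi'\|^2-\frac{c^2k^2}d+O(\sqrt k)\\
&\ge\|\Phi'\|^2-\frac{c^2k^2}d-O(\sqrt k).
\end{aligned}
$$
Using $|\arcsin t|\ge|t|$ off the diagonal,
$$\|\Phi'\|^2\ge c^2\|r^2\Sigma'\|_F^2+c^2\big(\arcsin^2(r^2)-r^4\big)|I|.$$
The coefficient of $|I|$ tends to $1-c^2$ as $\beta\to0$. Moreover,
$$\|r^2\Sigma'\|_F^2\ge2r^2\operatorname{tr}Q\Sigma'-\operatorname{tr}Q^2\ge2\operatorname{tr}Q\Sigma-\operatorname{tr}Q^2-O(\Lambda_0\sqrt\beta\,k).$$
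For small $\beta$, this proves the claim with $\eta/2$.

Finally, in either case, expand the linear term in an orthonormal basis. Replace its profile $t$ by a smooth, odd, compactly supported function within $\beta'$ of it in $L^2$. Centered functions of different coordinates are orthogonal, so $T$ changes by $O(\beta')$ in operator norm. All kernels involved have trace norm $O(k)$, so the left side changes by $O(\beta'k)$. Choose $\beta'$ small. □

The coupling is the Sinkhorn scaling of $e^{\lambda T}$. Controlling such scalings through covariance inequalities is an idea used in (Chewi and Pooladian 2023). We need an expansion that holds for every bounded function, with constants independent of the dimension.

**Lemma 3.** *Let $T$ be $M$-regular and $0<\lambda\le\lambda_0(M)$. There is a probability measure $\nu=w\cdot(\gamma\otimes\gamma)$ with both marginals equal to $\gamma$ such that, for bounded measurable $f$ and $t>0$,*
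$$\big|\mathbb E_\nu[f\otimes f]-(\mathbb Ef)^2-\lambda\langle T,f\otimes f\rangle\big|\le C\lambda^2\|f\|^2,\tag{3}$$
$$\nu\Big(\ln w>\tfrac12\lambda^2\|T\|^2+C\lambda^3k+t\Big)\le e^{-t^2/(C\lambda^2k)}.\tag{4}$$
*The constant $C$ depends only on $M$.*

*Proof. Construction.* Let $\mathcal U$ be the class of bounded functions $u$ for which both $|x|^2/8\pm u$ are convex. For $u\in\mathcal U$, let $\pi_v$ be the probability measure proportional to $e^{\langle v,\phi\rangle-u}\gamma$. The Hessian of $\langle v,\phi\rangle$ has norm at most $M^2\|v\|_\infty$. When this is at most $1/4$, (I1) applies to $\pi_v$ and gives $\|\operatorname{Cov}_v\phi\|\le C$.

Put $J=\operatorname{diag}(J_j)$ and $v(x)=\lambda J\phi(x)$. Then $\|v(x)\|_\infty\le C\lambda$ and $\|Dv\|\le C\lambda$. Define
$$\mathcal Au(x)=\ln\int e^{\lambda T(x,y)-u(y)}\,d\gamma(y).$$
With moments taken under $\pi_{v(x)}$,
$$\nabla\mathcal Au=Dv^\top\mathbb E_v\phi,\qquad\nabla^2\mathcal Au=\lambda\sum_jJ_j(\mathbb E_v\phi_j)\nabla^2\phi_j+Dv^\top(\operatorname{Cov}_v\phi)Dv.$$
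Since $\sum_jJ_j^2\le M^2k$, these formulas give
$$|\nabla\mathcal Au|\le C\lambda\sqrt k,\qquad\|\nabla^2\mathcal Au\|\le C\lambda.\tag{5}$$
So $\mathcal A$ maps $\mathcal U$ into itself for small $\lambda$.

Because $T$ is bounded, $\mathcal A$ is a strict contraction in the seminorm $\sup u-\inf u$ (Birkhoff 1957). The class $\mathcal U$ is complete modulo constants, so there is a fixed point modulo constants. Adding a suitable constant gives $\mathcal Au=u$. Set
$$w(x,y)=e^{\lambda T(x,y)-u(x)-u(y)}.$$
Both marginals of $\nu$ are $\gamma$, and the law of $y$ given $x$ is $\pi_{v(x)}$.

*Proof of (3).* Let $G(v)=\mathbb E_vf$ and $\bar\phi=\phi-\mathbb E_v\phi$. Then $\nabla G=\operatorname{Cov}_v(f,\phi)$ and $\nabla^2G=\operatorname{Cov}_v(f,\bar\phi\bar\phi^\top)$. For a symmetric matrix $Q$, (I1) gives
$$\operatorname{Var}_v\langle Q\bar\phi,\bar\phi\rangle\le C\,\mathbb E_v|Q\bar\phi|^2\le C\|Q\|_F^2.$$
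By Cauchy–Schwarz and duality,
$$|\nabla G|^2+\|\nabla^2G\|_F^2\le C\operatorname{Var}_vf.$$

Write $\mathcal Pf(x)=G(v(x))=\mathbb E_\nu[f(y)\mid x]$ and $\mu=\mathbb E\nabla G(v(x))$. The mean of $\operatorname{Var}_{v(x)}f$ is at most $\|f\|^2$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}\mathcal Pf\le C\lambda^2\|f\|^2,\qquad\mathbb E|\nabla G(v(x))-\mu|^2\le C\lambda^2\|f\|^2.\tag{6}$$
The function $\mathcal Pf-\mathbb Ef-\langle\mu,v\rangle$ is centered and has gradient $Dv^\top(\nabla G-\mu)$. By (6) and Poincaré again, its norm is at most $C\lambda^2\|f\|$.

Next, $\mu=\mathbb E[f\phi]-\mathbb E[\mathcal Pf\,\mathcal P\phi]$. Apply the first bound in (6) to $f$ and to $\langle b,\phi\rangle$ for unit vectors $b$. This gives $|\mu-\mathbb E[f\phi]|\le C\lambda^2\|f\|$. Since $|\mathbb E[f\phi]|\le C\|f\|$, we conclude that
$$\mathbb E[f\,\mathcal Pf]=(\mathbb Ef)^2+\lambda\langle\mathbb E[f\phi],J\,\mathbb E[f\phi]\rangle+O(\lambda^2\|f\|^2),$$
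which is (3).

*Proof of (4).* Let $\nu_s$ and $u_s$ correspond to the parameter $s\le\lambda$, and put $V(s)=2\mathbb Eu_s$, so $V(0)=0$. Applying (3) to each $\phi_j$ gives
$$\mathbb E_{\nu_s}T=s\|T\|^2+O(s^2k).$$
The relative entropy of $\nu_s$ to $\nu_{s'}$ is nonnegative, which says that $V(s')-V(s)\ge(s'-s)\mathbb E_{\nu_s}T$. Summing over fine partitions of $[0,\lambda]$ gives $V(\lambda)\ge\frac12\lambda^2\|T\|^2-C\lambda^3k$. Therefore
$$\mathbb E_\nu\ln w=\lambda\mathbb E_\nu T-V(\lambda)\le\tfrac12\lambda^2\|T\|^2+C\lambda^3k.$$
By (5) and regularity, $\ln w$ is $C\lambda\sqrt k$-Lipschitz on $\mathbb R^{2d}$, and its Hessian has norm at most $C\lambda$. So (I1) applies to $\nu$ and gives (4). □

**Lemma 4.** *Assume Condition 1 and fix $M$ and $\eta\in(0,1)$. Suppose an $M$-regular $T$ satisfies $2\langle F,T\rangle-\|T\|^2\ge sk$, where $s\ge1/2$ and $k\le(1-\eta)\kappa s$. Then some pair $(x_i,y_j)$ of the hard set is bad with probability $1-o(1)$.*

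*Proof.* The hypothesis gives $\langle F,T\rangle\ge k/4$ and $\langle F,T\rangle^2\ge sk\|T\|^2$. Fix a small $\tau>0$, depending on $\eta$, and apply Lemma 3 with
$$\lambda=\frac{2(1+\tau)\epsilon k}{\langle F,T\rangle}=O(\epsilon).$$
Use (3) for each $f_l$ and each $s_a$, noting that $\mathbb Es_a=0$. This gives
$$\mathbb E_\nu F\ge\lambda\langle F,T\rangle-O(\lambda^2k)\ge(2+\tau)\epsilon k.$$
Since $F\le2k$, we have $\nu(F>2\epsilon k)\ge\tau\epsilon/2$.

On the other hand, $\lambda^2k=O(L)$ and
$$\tfrac12\lambda^2\|T\|^2\le\frac{2(1+\tau)^2\epsilon^2k}s\le(2-3\tau)L.$$
By (4) with $t=\tau L$ and Condition 1, $\nu(w>n^{2-\tau})\le e^{-\Omega(L)}=o(\epsilon)$. The function
$$w'=w\cdot\mathbf 1\{F>2\epsilon k,\ w\le n^{2-\tau}\}$$
thus has mean $b\ge\tau\epsilon/3$ under $\gamma\otimes\gamma$.

The conditional mean of $w'$ given either argument is at most one, because the marginals of $\nu$ are exactly $\gamma$. So $X=\sum_{i,j}w'(x_i,y_j)$ has mean $m^2b$ and variance at most $m^2n^{2-\tau}b+2m^3b$. Chebyshev's inequality gives
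$$\mathbb P(X=0)\le\frac{n^{2-\tau}}{m^2b}+\frac2{mb}=o(1).\qquad\square$$

*Proof of Theorem 2(a).* We use only the inequality $k\le(1-\eta)\kappa v_1(k)$, and we may assume $\eta\le1/2$. If $k<\kappa/10$, repeat the code until its length lies in $[\kappa/10,\kappa/5]$. So we may assume $k\to\infty$.

Suppose that, along a subsequence, deterministic maps succeed on the hard set with probability bounded away from zero. Take $a_l$ from Lemma 1. Let $Q$ be $\max\{1,k/d\}$ times the projection onto a subspace of dimension $\min\{k,d\}$ containing all $a_l$. Then
$$2\operatorname{tr}Q\Sigma-\operatorname{tr}Q^2=\max\{k,k^2/d\}.$$
For any fixed $\eta'>0$, Lemma 2 gives a regular $T$ with
$$2\langle\Phi-kK,T\rangle-\|T\|^2\ge(v_1(k)-\eta')k.$$
Since $T$ has bounded operator norm, replacing each $s_{a_l}$ by $f_l$ changes the left side by $o(k)$. For small $\eta'$, Lemma 4 with $\eta/2$ gives a contradiction.

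Hence the success probability on the hard set is $o(1)$, uniformly over deterministic maps and therefore over oblivious embeddings. A coordinate of a uniform unit vector exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. So the hard set satisfies the stated bound on $\rho$ with probability $1-o(1)$. Averaging yields a fixed data set with both properties. □

*Proof of Theorem 2(b).* After padding, $k\le d$ and $v_1(k)$ is unchanged. Fix a pair and use the coordinates of (1). The restriction of $O$ to its plane has the law of $G(G^\top G)^{-1/2}$, where $G$ has independent standard Gaussian rows $g_l\in\mathbb R^2$. Write $G^\top G/d=I+\Delta$. With probability $1-O(n^{-3})$, we have $\|\Delta\|=O(\sqrt{L/d})=O(\epsilon)$.

The number $k\,d_H$ counts the lines $g_l^\perp$, $l\le k$, that separate $(I+\Delta)^{-1/2}x$ and $(I+\Delta)^{-1/2}y$. Each of these vectors has turned by $O(\epsilon)$, and their angle is
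$$\theta-\tfrac12\sin\theta\,(\Delta_{22}-\Delta_{11})+O(\epsilon^2).$$
Turning $x$ or $y$ through an angle $t=O(\epsilon)$ crosses $k|t|/\pi+O(\epsilon^{5/4}k)$ of the lines. This holds for all such $t$ with probability $1-O(n^{-3})$, by Chernoff's bound on a grid of mesh $\epsilon^{5/4}$ and monotonicity. Consequently,
$$k(d_H-p)=\sum_{l\le k}(f(g_l)-p)-\frac kd\sum_{l\le d}q(g_l)+o(\epsilon k).$$
The main term is a sum of independent centered subexponential variables. By (1) and (2), its variance is
$$k\Big(p(1-p)-\frac kd\frac{\sin^2\theta}{\pi^2}\Big)\le\frac{kv_1(k)}4.$$
Its log moment generating function at small $t$ is at most $t^2kv_1(k)/8+O(|t|^3k)$. Taking $t=\pm4\epsilon/v_1(k)$ bounds the failure probability of the pair by
$$2e^{-(2-o(1))\epsilon^2k/v_1(k)}+O(n^{-3})=O(n^{-2-\eta}).$$
A union bound finishes the proof. □

### Proof of Main Theorem 3

For part (a), assume $k\le d$ after padding, and fix a pair $x\ne\pm y$. Pairs with $x=\pm y$ have no error almost surely.

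Let $z_a\in\mathbb R^2$ hold the $a$-th coordinates of the orthonormal vectors $(x+y)/|x+y|$ and $(x-y)/|x-y|$. The $l$-th bits differ exactly when $f(Z_l)=1$, where
$$Z_l=\sum_ag_{a+l}\sigma_az_a=\frac1{\sqrt d}\sum_\omega\hat g_\omega\zeta_\omega e(l\omega),\qquad\zeta_\omega=\sum_a\sigma_az_ae(a\omega).$$
Define
$$R_j=\mathbb E_g[Z_0Z_j^\top]=\sum_a\sigma_a\sigma_{a+j}z_{a+j}z_a^\top,\qquad\Delta_\omega=|\zeta_{\omega,2}|^2-|\zeta_{\omega,1}|^2.$$
The $R_j$ are the Fourier coefficients of $\zeta_\omega\zeta_\omega^*$, and $R_0=I$.

Let $B$ be a large constant times $\ln(nd)$, so that $B^6=o(d)$. Call the pair *narrow* if $p(1-p)\le1/(100B)$, and *wide* otherwise. By Lemma 7 in the Appendix, with probability $1-O(n^{-3})$ the signs satisfy $\max_\omega|\zeta_\omega|^2\le B$ and, for a wide pair,
$$\max_{j\ne0}\|R_j\|=o(1),\qquad\frac1d\sum_\omega|\zeta_\omega|^4=6+o(1),\qquad\frac1d\sum_\omega\Delta_\omega^2=2+o(1).\tag{7}$$
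We condition on such signs. All estimates below are uniform over pairs.

We use a small Gaussian part of $g$ to smooth $f$. Fix $\delta>0$ with $\delta^2\le1-\alpha$; implicit constants may depend on $\delta$. Let $B_0=14$ for a wide pair and $B_0=B$ for a narrow pair, and let $\Omega=\{\omega:|\zeta_\omega|^2\le B_0\}$. In distribution,
$$\hat g_\omega=u_\omega+\delta\,\hat g'_\omega\mathbf 1_\Omega(\omega),$$
where $g'$ is a standard Gaussian vector independent of $u$. Each $u_\omega$ has the form in Definition 2, with its Gaussian variance reduced on $\Omega$.

Accordingly, $Z_l=U_l+\delta V_l$. By (7), $I/2\preceq\operatorname{Cov}V_l\preceq I$, and the joint covariance of the $V_l$ is at most $B_0I$. So (I4) applies to them with $b=2B_0$. The function
$$\bar f(w)=\mathbb Ef(w+\delta V_0)$$
is even and has bounded derivatives of every order.

A superscript $G$ will mean that the phases $e^{i\vartheta_\omega}$ are replaced by standard complex Gaussians. This preserves all covariances, and $Z^G$ is the model with $\alpha=0$.

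**Lemma 5.** *Let $\varphi$ be even with bounded first and second derivatives, and let $H=\sum_l\varphi(U_l)$. Then $\operatorname{Var}H=O(Bd)$ and*
$$\ln\mathbb Ee^{\lambda(H-\mathbb EH)}\le\tfrac12\lambda^2\operatorname{Var}H+O(|\lambda|^3B^{5/2}d).$$

*Proof.* A uniform angle is $2\pi$ times the normal distribution function evaluated at a Gaussian. We can therefore write $u=\chi(\xi)$, where $\xi$ is standard Gaussian and $\chi$ acts on blocks of at most three coordinates, with bounded first and second derivatives. Also $U=Au$ for a real linear map with $\|A\|=O(\sqrt B)$. Thus
$$\nabla H=D\chi(\xi)^\top Y(\xi),\qquad Y=A^\top(\nabla\varphi(U_l))_l.$$
The vector $Y$ has length $O(\sqrt{Bd})$ and is $O(B)$-Lipschitz. It is centered, because $\nabla\varphi$ is odd and $U$ is symmetric. Gaussian concentration gives $\mathbb E\|Y\|_\infty^2=O(B^2\ln d)=O(B^3)$. Since $D\chi$ is block diagonal,
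$$|\nabla H(\xi)-\nabla H(\tilde\xi)|\le C\big(B+\|Y(\xi)\|_\infty\big)|\xi-\tilde\xi|.\tag{8}$$

We use Gaussian integration by parts as in (Chatterjee 2009; Nourdin and Viens 2009). With $\xi'$ an independent copy of $\xi$, set
$$\Gamma(\xi)=\int_0^1\big\langle\nabla H(\xi),\ \mathbb E_{\xi'}\nabla H(t\xi+\sqrt{1-t^2}\,\xi')\big\rangle\,dt.$$
Then $\mathbb E\Gamma=\operatorname{Var}H$, $|\Gamma|=O(Bd)$, and
$$\frac{d}{d\lambda}\ln\mathbb Ee^{\lambda(H-\mathbb EH)}=\lambda\,\mathbb E_\lambda\Gamma,\tag{9}$$
where $\mathbb E_\lambda$ refers to the law tilted by $e^{\lambda H}$.

By (9), the tilted law has relative entropy $O(\lambda^2Bd)$. Use (I2) to couple a tilted sample $\tilde\xi$ with a standard sample $\xi$. Apply (8) to both gradients in $\Gamma$, each time evaluating $\|Y\|_\infty$ at the standard Gaussian argument. Cauchy–Schwarz gives
$$|\mathbb E_\lambda\Gamma-\mathbb E\Gamma|\le C\sqrt{Bd}\cdot B^{3/2}\cdot|\lambda|\sqrt{Bd}.$$
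Integrating (9) completes the proof. □

**Lemma 6.** *If $\varphi$ is smooth with bounded derivatives, then $\mathbb E\varphi(U_0)=\mathbb E\varphi(U_0^G)+O(B^2/d)$. Moreover,*
$$\frac1d\operatorname{Var}\sum_l\bar f(U_l)\le o(1)+\begin{cases}p(1-p)-\alpha^2\sin^2\theta/\pi^2&\text{for a wide pair,}\\1/100&\text{for a narrow pair.}\end{cases}$$

*Proof. The Gaussian model.* Let $N^G=\sum_l(f(Z_l^G)-p)$. Conditional Jensen gives
$$\mathbb E\Big(\sum_l(\bar f(U_l^G)-p)\Big)^2\le\operatorname{Var}N^G.$$
For a narrow pair, apply (I4) with $b=B$ to $e^{\lambda N^G}$ and expand to second order in $\lambda$. This gives $\operatorname{Var}N^G\le Bd\,p(1-p)\le d/100$.

For a wide pair, use (1). By Parseval's identity,
$$\sum_lq(Z_l)=\frac{\sin\theta}{2\pi}\sum_\omega|\hat g_\omega|^2\Delta_\omega.\tag{10}$$
In the Gaussian model, (7) shows that this sum has variance $d(\mathbb Eq^2+o(1))$. Mehler's formula gives $|\operatorname{Cov}(f_4(Z_0^G),f_4(Z_j^G))|\le\|R_j\|^4$. Since $\sum_j\|R_j\|_F^2=\frac1d\sum_\omega|\zeta_\omega|^4$, (7) also gives $\sum_{j\ne0}\|R_j\|^4=o(1)$. Different Hermite degrees are uncorrelated, so
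$$\operatorname{Var}N^G=d\big(p(1-p)+o(1)\big).$$

*The effect of the phases.* The vector $X=(U_0,U_j)$ is a sum of at most $d$ independent symmetric terms, whose $r$-th absolute moments are $O_r((B/d)^{r/2})$. Let $\Psi$ be smooth with bounded derivatives, and replace the terms one at a time by their Gaussian versions. Taylor expansion to order three gives $\mathbb E\Psi(X)=\mathbb E\Psi(X^G)+O(B^2/d)$, which proves the first claim.

Now expand to order five. Each replacement contributes a fourth cumulant of size $O(B^2/d^2)$ times an expected fourth derivative, with remainder $O(B^3/d^3)$. By the preceding argument, that expected derivative is within $O(B^2/d)$ of its value for $X^G$. Hence
$$\mathbb E\Psi(X)=\mathbb E\Psi(X^G)+\tfrac1{24}\big\langle\mathcal K,\mathbb E\nabla^4\Psi(X^G)\big\rangle+O(B^4/d^2),\tag{11}$$
where $\mathcal K=O(B^2/d)$ is the fourth cumulant tensor of $X$.

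Take $\Psi=(\bar f-p)\otimes(\bar f-p)$, sum (11) over $j$, and multiply by $d$. By stationarity, the left side becomes $\mathbb E(\sum_l(\bar f(U_l)-p))^2$. The remainders total $O(B^4)=o(d)$.

Each entry of $\mathbb E\nabla^4\Psi(X^G)$ is the mean of a product of two Lipschitz functions. It differs from the product of their means by $O(\|R_j'\|)$, where $R_j'=\mathbb E[U_0U_j^\top]$. Parseval gives $\sum_j\|R_j'\|_F^2\le2B$. Factoring all these means therefore costs $O(B^2\sqrt{Bd})=o(d)$ in total.

The function $\bar f-p$ is even and is centered under $U_0^G$. So only terms with two derivatives on each factor survive, and $\mathbb E\nabla^2\bar f(U_0^G)=\nabla^2q$ by (1). The cumulant correction is thus the same as for $\Psi=q\otimes q$, for which (11) has no remainder.

For $\omega\ne-\omega$, we have $\mathbb E|u_\omega|^4-\mathbb E|u_\omega^G|^4=-\alpha^2$. By (10) with $u$ in place of $\hat g$, the correction equals
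$$\mathbb E\Big(\sum_lq(U_l)\Big)^2-\mathbb E\Big(\sum_lq(U_l^G)\Big)^2=-\alpha^2\frac{\sin^2\theta}{2\pi^2}\sum_{\omega\ne-\omega}\Delta_\omega^2.$$
This is never positive. For a wide pair, it is $-\alpha^2d\sin^2\theta/\pi^2+o(d)$ by (7). □

*Proof of Theorem 3(a).* Let $N=\sum_{l\in\mathbb Z_d}(f(Z_l)-p)$ and $|\lambda|=O(\sqrt{B/d})$, so that $|\lambda|B^{5/2}=o(1)$. A Bernoulli variable of mean $r$ has log moment generating function at most $tr+t^2r(1-r)$ for $|t|\le1$. Conditionally on $U$, (I4) therefore gives
$$\mathbb E[e^{\lambda N}\mid U]\le\exp\Big(\lambda\sum_l(\varphi(U_l)-p)\Big),\qquad\varphi=\bar f+2\lambda B_0\,\bar f(1-\bar f).$$

We have $\mathbb E[\bar f(1-\bar f)(U_0^G)]\le\min\{p(1-p),\delta\}$. The first bound is Jensen's inequality. For the second, the left side is half the probability that resampling $V_0$ changes $f(Z_0^G)$. Each of the two signs changes with probability at most $\arccos(1-\delta^2)/\pi\le\delta$.

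By Lemma 5, the sum of the second terms of $\varphi$ has variance $O(\lambda^2B^3d)=o(d)$. Now apply Lemma 5 to $\varphi$, taking its mean and variance from Lemma 6. Using (2), we obtain for a wide pair
$$\ln\mathbb Ee^{\lambda N}\le\frac{\lambda^2d}8\big(1-\alpha^2c^2+224\delta+o(1)\big)+o(1).\tag{12}$$
For a narrow pair, the bracket can be replaced by $1/5+o(1)$, so (12) holds as well.

Given the full code, $k(d_H-p)$ has mean $kN/d$ over the choice of $S$. For $t=O(\epsilon)$, the value $\lambda=tk/d$ is $O(\sqrt{L/d})$. Combining (I5) and (12) gives
$$\ln\mathbb Ee^{tk(d_H-p)}\le\frac{t^2k}8\big(v_\alpha(k)+224\delta+o(1)\big)+o(1).$$
Take $t=\pm4\epsilon/v_\alpha(k)$ and choose $\delta$ small in terms of $\eta$. Since $\epsilon^2k\ge(1+\eta)Lv_\alpha(k)$, the pair fails with probability $O(n^{-2-\eta})$. A union bound finishes the proof. □

*Proof of Theorem 3(b).* Pass to a subsequence. If $k/d\to0$, then $v_\alpha(k)-v_1(k)\to0$, and the proof of Theorem 2(a) applies. So suppose that $k$ is of order $d$. Let $a_l$ be the normalized rows of the projection and $\Sigma=\sum_la_la_l^\top$. We claim that, with probability $1-o(1)$,
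$$\operatorname{tr}\Sigma^2=k+(1-\alpha^2)\frac{k^2}d+o(k),\qquad\operatorname{tr}\Sigma^3=O(k).\tag{13}$$

For unstructured BE, take $\alpha=0$. The variables $\langle a_l,a_j\rangle^2$, $l<j$, are pairwise independent with mean $1/d$ and variance $O(d^{-2})$. Also $\|\Sigma\|=O(1)$ with probability $1-o(1)$. This gives (13).

For $\mathrm{CBE}_\alpha$, the Gram matrix $\mathcal C$ of all $d$ normalized rows is circulant, with eigenvalues $d|\hat g_\omega|^2/|g|^2$. The law of large numbers gives $\operatorname{tr}\mathcal C^3=O(d)$ and $\operatorname{tr}\mathcal C^2/d\to2-\alpha^2$. The latter says that $\sum_{j\ne0}\mathcal C_{0j}^2\to1-\alpha^2$. By the bounded differences inequality, with probability $1-o(1)$ we have $|S\cap(S+j)|=k^2/d+o(d)$ for all $j\ne0$. These facts and eigenvalue interlacing give (13).

Apply Lemma 2 with $Q$ equal to the part of $\Sigma$ with eigenvalues at most $\Lambda_0$. Then
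$$2\operatorname{tr}Q\Sigma-\operatorname{tr}Q^2\ge\operatorname{tr}\Sigma^2-\operatorname{tr}\Sigma^3/\Lambda_0.$$
For any fixed $\eta'>0$ and large $\Lambda_0$, we get a regular $T$ with $2\langle F,T\rangle-\|T\|^2\ge(v_\alpha(k)-\eta')k$. Lemma 4 and averaging over the hard set finish the proof. □

## Conclusions

Under Condition 1, oblivious binary embedding has a sharp threshold at $k_1$ bits, and no nonlinear map improves on orthogonal projection to leading order. Under Condition 2 as well, standard CBE has the same threshold as unstructured projection up to $k=d$, and a circulant matrix with a nearly flat spectrum comes arbitrarily close to $k_1$.

The results are asymptotic. They do not cover codes much longer than $d$, or maps fitted to the very points being embedded. The circulant guarantee is not proved at $\alpha=1$ or beyond $\ln n=o(d^{1/6})$.

## Appendix

**Lemma 7.** *Under Condition 2, for each pair, with probability $1-O(n^{-3})$ over the signs we have $\max_\omega|\zeta_\omega|^2\le B$ and, if the pair is wide, (7).*

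*Proof.* Since $\sum_a|z_a|^2=2$, the first claim follows from Hoeffding's inequality and a union bound. For a wide pair, $\sin\theta\ge1/(50B)$. Hence $\rho':=\max_a|z_a|\le2\rho/\sin\theta$ satisfies $\rho'B=o(1)$.

For $j\ne0$, split the edges $(a,a+j)$ into three matchings. Within a matching, the products $\sigma_a\sigma_{a+j}$ are independent signs. The squared coefficients in each entry of $R_j$ sum to at most $\rho'^2$. Hoeffding's inequality gives $\max_{j\ne0}\|R_j\|=O(\rho'\sqrt B)=o(1)$.

For $A\in\{I,\operatorname{diag}(1,0),\operatorname{diag}(0,1)\}$, define
$$N_A(\sigma)^4=\frac1d\sum_\omega(\zeta_\omega^*A\zeta_\omega)^2=\sum_j(\operatorname{tr}AR_j)^2.$$
For $j\ne0$, the mean of $(\operatorname{tr}AR_j)^2$ is $\sum_a(z_a^\top Az_{a+j})^2$, doubled when $j=d/2$. Since $\sum_az_az_a^\top=I$,
$$\mathbb EN_A^4=(\operatorname{tr}A)^2+\|A\|_F^2+O(\rho'^2).$$
The three values are $6$, $2$ and $2$, up to $o(1)$.

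As a function of $\sigma\in\mathbb R^d$, $N_A$ is a seminorm, and
$$N_A(\sigma)^4\le\max_\omega|\zeta_\omega|^2\cdot\frac1d\sum_\omega|\zeta_\omega|^2\le2\rho'^2|\sigma|^4.$$
So $N_A$ is convex and $O(\sqrt{\rho'})$-Lipschitz. By (I3), with probability $1-O(n^{-3})$ it lies within $O(\sqrt{\rho'B})=o(1)$ of $(\mathbb EN_A^4)^{1/4}$. The identity $\Delta_\omega^2=2|\zeta_{\omega,1}|^4+2|\zeta_{\omega,2}|^4-|\zeta_\omega|^4$ now gives (7). □
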